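# An Inequality between Shapley-based and Causality-based Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an inequality that links the SHAP, RESP and COUNTER explanation scores, for every classifier over a product space. On average over rejected entities, the sum of SHAP²/RESP over the features with positive SHAP-score is at most a constant times the sum of the COUNTER-scores. The constant does not depend on the number of features, and the exponents are optimal. We also bound the effect of discarding all features of small average RESP-score at once.

## 1 Introduction

When a model denies a loan, the applicant can be given several kinds of explanation. The SHAP-score [13] credits a feature for moving the expected outcome when its value is revealed. Bertossi, Li, Schleich, Suciu and Vagena [3] proposed two causal alternatives. Their COUNTER-score is the probability that redrawing the feature reverses the decision. Their RESP-score, which builds on Chockler and Halpern's responsibility [6], first allows a smallest *contingency* of other features to be changed, and discounts by its size.

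The only formal link found in [3] is that the last of the $n$ *levels* that make up SHAP equals COUNTER divided by $n$. Its authors read this as evidence of how different SHAP and RESP are. We ask about the remaining levels: *how often can a feature have a large SHAP-score and yet be a cause only under a very large contingency?*

The answer is governed by the third score. For every classifier $L$ over a product space, we prove that

$$
\mathbf E\left[\sum_{i:\ \mathrm{SHAP}(\mathbf e,F_i)>0}\frac{\mathrm{SHAP}(\mathbf e,F_i)^2}{\mathrm{RESP}(\mathbf e,F_i)}\right]\ \le\ O\!\left(\frac1p\log\frac1p\right)\cdot\mathbf E\left[\sum_i\mathrm{COUNTER}(\mathbf e,F_i)\right]. \tag{1}
$$

Here $\mathbf e$ is a random rejected entity, and $p$ is the smallest probability of a feature value. Thus SHAP can often point to features of low responsibility only if rejected entities have, on average, many counterfactual causes.

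Much of the later work on these scores concerns their complexity [1, 15]. Harder et al. [10] place expected responsibility, influence and Shapley-type values in one axiomatic framework. SHAP has also been compared with logic-based explanations [11], and Shapley values have been compared empirically with responsibility [3, 12]. We are not aware of an earlier inequality of the form (1).

Two known results bound the distance from an entity to one at which a given feature decides the outcome. Concentration of measure [14] gives $O(\sqrt{n\log(1/\delta)})$ on average, where $\delta$ is the probability of such entities. This grows with $n$. For binary features, a theorem of Gopalan et al. [9] gives twice the *maximum* number of counterfactual features of any entity, provided that $L$ depends on the feature. Inequality (1) replaces this maximum by the *average*, and in exchange weights each feature by its squared SHAP-score. For majority vote, the maximum has order $n$ and the average has order $\sqrt n$.

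Our contributions are as follows:

- We bound the contingencies of all features simultaneously at level zero of SHAP; Sec. 3.
- We derive (1), for SHAP and for each of its levels; Sec. 4.
- We show that (1) is tight for majority vote, and that the factor $1/p$ is necessary; Sec. 5.
- We show when features of small average RESP-score can be discarded together; Sec. 6.

## 2 Problem Definition

An entity $\mathbf e=\langle e_1,\dots,e_n\rangle$ assigns values from finite domains to features $F_1,\dots,F_n$. A classifier $L$ maps entities to $\{0,1\}$, and $\mathbf e$ is *rejected* if $L(\mathbf e)=1$. Entities are drawn from a product space, in which every value of every feature has probability at least $p$, where $0<p\le 1/2$. For $q$ equi-depth buckets, $p=1/q$. We assume $\mu=\Pr[L=1]>0$, and write $y_+=\max(y,0)$.

We identify features with their indices. The operator $\mathbf E_S$ averages a function over the features in $S$ and keeps the others fixed. We put $\Delta_i=\mathrm{Id}-\mathbf E_i$. All these operators are commuting orthogonal projections. The three scores below are those of [3].

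**The COUNTER-score** is $\mathrm{COUNTER}(\mathbf e,F_i)=\Delta_iL(\mathbf e)$. We denote its average total by

$$
C=\mathbf E\Big[\sum_i\mathrm{COUNTER}(\mathbf e,F_i)\ \Big|\ L=1\Big].
$$

Since $L$ is 0/1-valued,

$$
\mathbf E[L\,\Delta_iL]=\mathbf E[(\Delta_iL)^2]=\tfrac12\mathbf E|\Delta_iL|. \tag{2}
$$

Summed over $i$, each of these equals $\mu C$, the *total influence* of $L$.

**The RESP-score.** With $\mathrm{dist}$ the Hamming distance, the size of a smallest contingency for $F_i$ is

$$
\gamma_i(\mathbf e)=\min\{\mathrm{dist}(\mathbf e,\mathbf e') : e'_i=e_i,\ \Delta_iL(\mathbf e')>0\}.
$$

For rejected $\mathbf e$, the score $\mathrm{RESP}(\mathbf e,F_i)$ is the largest value of $\Delta_iL(\mathbf e')/(1+\gamma_i(\mathbf e))$ over the minimizers $\mathbf e'$. If there is no such $\mathbf e'$, then $\gamma_i=\infty$ and the score is $0$. A positive value of $\Delta_iL$ is at least $p$, so

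$$
\mathrm{RESP}(\mathbf e,F_i)\ge \frac{p}{1+\gamma_i(\mathbf e)}. \tag{3}
$$

**The SHAP-score.** The contribution of $F_i$ given a set $S\not\ni i$ is

$$
c_{i,S}(\mathbf e)=\mathbf E[L\mid \mathbf e_{S\cup\{i\}}]-\mathbf E[L\mid \mathbf e_S]=\mathbf E[\Delta_iL\mid \mathbf e_{S\cup\{i\}}].
$$

For $0\le \ell<n$, let $\mathrm{SHAP}_\ell(\mathbf e,F_i)$ be the average of $c_{i,S}(\mathbf e)$ over the sets $S$ of size $\ell$. This is $n$ times the level-$\ell$ score of [3]. The score $\mathrm{SHAP}(\mathbf e,F_i)$ is the average of these $n$ numbers.

If $\gamma_i(\mathbf e)=\infty$, then every $c_{i,S}(\mathbf e)\le0$. Hence no denominator in (1) vanishes. We use the convention $0\cdot\infty=0$.

## 3 The SHAP-Score at Level Zero

The main work is the case $S=\emptyset$, from which the other levels follow by conditioning. For a single feature, a covariance estimate bounds its term in (1) by the total influence. The difficulty is to use the total influence once for all features together.

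### 3.1 Two Martingale Lemmas

Both lemmas use classical stopping-time and maximal-function arguments; see [8]. The first splits a martingale into a bounded part and a remainder that is quadratic in the increments.

**Lemma 3.1.** *Let $g_1,\dots,g_m$ be martingale differences for a filtration $(\mathcal G_k)$ on a finite probability space. Assume that $|g_k|\le b$ and $\sum_k\mathbf E[g_k^2\mid\mathcal G_{k-1}]\le\sigma^2$ everywhere. Let $\varphi\ge0$ and $\Phi_k=\mathbf E[\varphi^2\mid\mathcal G_k]^{1/2}$. Then, for every $\lambda>0$,*

$$
\mathbf E\Big[\varphi\,\Big|\sum_kg_k\Big|\Big]\le(\lambda+b)\,\mathbf E[\varphi]+\frac{\sigma}{\lambda^2}\sum_k\mathbf E\big[(\Phi_k+2\Phi_{k-1})g_k^2\big].
$$

*Proof.* Let $W_k=g_1+\dots+g_k$. Let $\tau$ be the first $k$ with $|W_k|>\lambda$, or $m$ if there is none. Then $|W_\tau|\le\lambda+b$, which gives the first term. Also, $W_m=W_\tau$ unless $|W_\tau|>\lambda$. By Cauchy–Schwarz conditioned on $\mathcal G_\tau$,

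$$
\mathbf E\big[\varphi\,|W_m-W_\tau|\big]\le\sigma\,\mathbf E\big[\Phi_\tau\mathbf 1_{|W_\tau|>\lambda}\big]\le\frac{\sigma}{\lambda^2}\,\mathbf E[\Phi_\tau W_\tau^2].
$$

To bound the last expectation, put $D=\Phi_k-\Phi_{k-1}$ and expand

$$
\Phi_kW_k^2-\Phi_{k-1}W_{k-1}^2=W_{k-1}^2D+2W_{k-1}g_k\Phi_k+\Phi_kg_k^2 .
$$

If $\Phi_{k-1}=0$, then $\Phi_k=0$ and this vanishes. Otherwise, since $\Phi_k^2$ is a martingale, we have $\mathbf E[D\mid\mathcal G_{k-1}]=-\mathbf E[D^2\mid\mathcal G_{k-1}]/(2\Phi_{k-1})$. So the increment has the same conditional mean as

$$
-\frac{(W_{k-1}D)^2}{2\Phi_{k-1}}+2(W_{k-1}D)g_k+\Phi_kg_k^2\ \le\ (2\Phi_{k-1}+\Phi_k)g_k^2 .
$$

Summing over $k\le\tau$ completes the proof. ∎

The second lemma bounds such a quadratic remainder by a *first* moment.

**Lemma 3.2.** *Let $a$ be a function on a finite product space, with values in $\{0,1,2,\dots\}$, that changes by at most $1$ when one coordinate changes. Reveal the coordinates in a fixed order, giving a filtration $(\mathcal G_k)$, and let $v_k=\mathbf E[a\mid\mathcal G_k]-\mathbf E[a\mid\mathcal G_{k-1}]$. Let $\Phi_k\ge0$ be $\mathcal G_k$-measurable, with $\mathbf E[\sum_{l\ge k}\Phi_l^2\mid\mathcal G_k]\le2$ for all $k\ge1$. Then*

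$$
\sum_k\mathbf E[\Phi_kv_k^2]\le68\,\mathbf E[a].
$$

*Proof.* Write $a=\sum_{r\ge0}a^{(r)}$, where $a^{(r)}=\min\big((a-2^r+1)_+,\,2^r\big)$. Let $v_{r,k}$ be the martingale differences of $a^{(r)}$. Put $u_r=\mathbf 1_{a\ge2^r}$ and $\delta_r=\mathbf E[u_r]$. Then $\sum_r2^r\delta_r\le2\mathbf E[a]$. Since $0\le a^{(r)}\le2^ru_r$,

$$
\sum_k\mathbf E[v_{r,k}^2]\le4^r\delta_r. \tag{4}
$$

For neighbors $x,x'$ we have $|a^{(r)}(x)-a^{(r)}(x')|\le u_r(x)+u_r(x')$. Hence $|v_{r,k}|\le2M_k$, where $M_k=\max_{0\le l\le k}\mathbf E[u_r\mid\mathcal G_l]$.

We now follow the usual proof of the martingale Carleson embedding. Write $M_k^2=\zeta_1+\dots+\zeta_k$, where each $\zeta_l\ge0$ is $\mathcal G_l$-measurable. By the hypothesis on $\Phi$ and Doob's $L^2$ inequality,

$$
\sum_k\mathbf E[\Phi_k^2v_{r,k}^2]\le4\sum_l\mathbf E\Big[\zeta_l\sum_{k\ge l}\Phi_k^2\Big]\le8\,\mathbf E\big[\max_kM_k^2\big]\le32\,\delta_r. \tag{5}
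$$

For a pair $r,r'$, apply Cauchy–Schwarz, using (4) for the smaller index and (5) for the larger:

$$
\sum_k\mathbf E\big[\Phi_k|v_{r,k}v_{r',k}|\big]\le\sqrt{32}\;2^{-|r-r'|/2}\sqrt{2^r\delta_r}\,\sqrt{2^{r'}\delta_{r'}} .
$$

The symmetric matrix $(2^{-|r-r'|/2})$ has row sums below $6$. Summing over $r,r'$ therefore gives at most $6\sqrt{32}\sum_r2^r\delta_r\le68\,\mathbf E[a]$. ∎

### 3.2 The Level-Zero Bound

**Proposition 3.3.** *Let $f$ map entities to $[0,1]$, and let $h_i=(\mathbf E[f\mid e_i]-\mathbf E[f])_+$. For each $i$, let $a_i$ map entities to $\{0,1,2,\dots\}$. Assume that $a_i=0$ wherever $\Delta_if>0$, and that $a_i$ changes by at most $1$ when one feature other than $F_i$ changes. Then*

$$
\sum_i\mathbf E[h_i^2a_i]\le K_0\sum_j\mathbf E|\Delta_jf|,\qquad K_0=2018+4\log_2(1/p).
$$

*Proof.* Put $X=\sum_i\mathbf E[h_i^2a_i]$ and $T=\sum_j\mathbf E|\Delta_jf|$. We will bound $X$ by a multiple of $T$ plus $X/2$.

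*Step 1: a decomposition along a cycle.* Place the features on a directed cycle. For $i\ne j$, let $(i,j)$ be the set of features strictly between $i$ and $j$, going forward from $i$. Define

$$
v_{ij}=\Delta_j\mathbf E_{(i,j)}a_i,\qquad g_{ij}=\Delta_i(h_iv_{ij}).
$$

Then $|v_{ij}|\le1$, and by telescoping $\sum_{j\ne i}v_{ij}=a_i-\mathbf E[a_i\mid e_i]$. The hypothesis on $a_i$ gives

$$
0\ge\mathbf E[\Delta_if\cdot h_ia_i]=\mathbf E[h_i^2a_i]+\sum_{j\ne i}\mathbf E[\Delta_if\cdot h_iv_{ij}].
$$

Since $\Delta_jg_{ij}=g_{ij}$, each term of the last sum equals $\mathbf E[fg_{ij}]=\mathbf E[\Delta_jf\cdot g_{ij}]$. Hence

$$
X\le-\sum_j\mathbf E\Big[\Delta_jf\sum_{i\ne j}g_{ij}\Big]. \tag{6}
$$

*Step 2: grouping by distance along the cycle.* Give feature $i$ the weight $w_i=\mathbf E[h_i^2]$. By orthogonality, $\sum_iw_i\le\mathrm{Var}(f)\le1$. Let $w[i,j)$ be the total weight of $\{i\}\cup(i,j)$. For $s=0,1,2,\dots$ define

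$$
A_{s,j}=\{i\ne j:2^{-s-1}<w[i,j)\le2^{-s}\},\qquad U_{s,j}=\{i\ne j:w[i,j)\le2^{-s-1}\}.
$$

On the cycle, $A_{s,j}$ is an arc, followed by the arc $U_{s,j}$, followed by $j$. Every $i\ne j$ with $w_i>0$ lies in exactly one $A_{s,j}$, and $g_{ij}=0$ when $w_i=0$.

The function $g_{ij}$ does not depend on the features in $(i,j)$. For $i\in A_{s,j}$, these include $U_{s,j}$. So (6) implies

$$
X\le\sum_s\sum_j\mathbf E\Big[\varphi_{s,j}\,\Big|\sum_{i\in A_{s,j}}g_{ij}\Big|\Big],\qquad\varphi_{s,j}=\big|\mathbf E_{U_{s,j}}\Delta_jf\big|. \tag{7}
$$

Note that $\varphi_{s,j}\le1$ and $\sum_j\mathbf E[\varphi_{s,j}]\le T$.

*Step 3: a martingale in $i$.* Fix $s$ and $j$. Start with all features outside $A_{s,j}\cup U_{s,j}$ revealed, and reveal $A_{s,j}$ in forward order. Just after $i$ is revealed, the hidden features are exactly $(i,j)$. Since $\mathbf E_ig_{ij}=0$, the $g_{ij}$ are martingale differences.

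Their conditional variances are at most $w_i$, and so sum to at most $2^{-s}$. Since $h_i\le\min(1,\sqrt{w_i/p})$, they are bounded by

$$
b_s=2\min\big(1,\sqrt{2^{-s}/p}\big).
$$

Apply Lemma 3.1 with $\sigma=2^{-s/2}$ and $\lambda=100\cdot2^{-s/6}$. The weights of the lemma just after and just before revealing $i$ are

$$
\Phi_{ij}=\big(\mathbf E_{(i,j)}\varphi_{s,j}^2\big)^{1/2},\qquad\Phi'_{ij}=\big(\mathbf E_i\Phi_{ij}^2\big)^{1/2}.
$$

With $y=h_iv_{ij}$, we have $g_{ij}^2\le2y^2+2\mathbf E_i[y^2]$ and $\mathbf E_i[g_{ij}^2]\le\mathbf E_i[y^2]$. Also $\mathbf E_i\Phi_{ij}\le\Phi'_{ij}$. Therefore

$$
\mathbf E[(\Phi_{ij}+2\Phi'_{ij})g_{ij}^2]\le\mathbf E[(2\Phi_{ij}+4\Phi'_{ij})h_i^2v_{ij}^2].
$$

Put $J_{s,i}=\{j:i\in A_{s,j}\}$. Substituting into (7) gives

$$
X\le T\sum_s\big(100\cdot2^{-s/6}+b_s\big)+\sum_s\frac{2^{-s/6}}{10^4}\sum_i\mathbf E\Big[h_i^2\sum_{j\in J_{s,i}}(2\Phi_{ij}+4\Phi'_{ij})v_{ij}^2\Big]. \tag{8}
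$$

*Step 4: a martingale in $j$.* Now fix $s$, $i$ and the value $e_i$. Reveal the other features in backward order, starting from the predecessor of $i$. Just after $j$ is revealed, the hidden features are again $(i,j)$. So the $v_{ij}$ are the martingale differences of $a_i$, and both $\Phi_{ij}$ and $\Phi'_{ij}$ are adapted. Within this step, set both to zero for $j\notin J_{s,i}$.

To apply Lemma 3.2 we must check, for every $j\ne i$, that

$$
\Phi_{ij}^2+\sum_{k\in(i,j)\cap J_{s,i}}\mathbf E_{(i,j)}\Phi_{ik}^2\le2. \tag{9}
$$

The first term is at most $1$. The $k$th term of the sum equals $\mathbf E_{(i,j)}[(P_kf)^2]$, where the projection $P_k=\mathbf E_{U_{s,k}}\Delta_k$ acts only on features in $(i,j)$.

Suppose that $k,k'\in J_{s,i}$, with $k$ before $k'$ going forward from $i$. Then

$$
w[k,k')=w[i,k')-w[i,k)<2^{-s-1}.
$$

Thus $k\in U_{s,k'}$, and so $P_kP_{k'}=0$. By Bessel's inequality, the sum in (9) is at most $\mathbf E_{(i,j)}[f^2]\le1$.

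This proves (9) for every value $e_i$. Averaging it over $e_i$ proves the same bound for $\Phi'$. Two applications of Lemma 3.2 now give

$$
\mathbf E\Big[\sum_{j\in J_{s,i}}(2\Phi_{ij}+4\Phi'_{ij})v_{ij}^2\ \Big|\ e_i\Big]\le408\,\mathbf E[a_i\mid e_i].
$$

*Step 5: conclusion.* Since $h_i$ depends only on $e_i$, the sum over $i$ in (8) is at most $408X$. Moreover, $\sum_s2^{-s/6}<10$ and $\sum_sb_s\le2\log_2(1/p)+9$. Hence

$$
X\le\big(1009+2\log_2(1/p)\big)T+X/2 .
$$

As $X$ is finite, the proposition follows. ∎

## 4 The SHAP- and RESP-Scores

We can now prove (1). Let $K=2K_0+1=O(\log(1/p))$.

**Theorem 4.1.** *Let $L$ be any classifier over a product space. Let $\phi_i(\mathbf e)$ denote $\mathrm{SHAP}(\mathbf e,F_i)$, or $\mathrm{SHAP}_\ell(\mathbf e,F_i)$ for any fixed level $\ell$. Then*

$$
\mathbf E\Big[\sum_i(\phi_i)_+^2\,(1+\gamma_i)\ \Big|\ L=1\Big]\le K\,C, \tag{10}
$$

$$
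\mathbf E\Big[\sum_{i:\ \phi_i>0}\frac{\phi_i^2}{\mathrm{RESP}(\mathbf e,F_i)}\ \Big|\ L=1\Big]\le\frac Kp\,C. \tag{11}
$$

*Proof.* Fix a proper subset $S$ of the features, and values $\mathbf e_S$. Apply Proposition 3.3 on the remaining features, taking $f$ and $a_i$ to be the restrictions of $L$ and of $\min(\gamma_i,n)$. Its hypotheses hold by the definition of $\gamma_i$, and $h_i=(c_{i,S})_+$. The truncation at $n$ matters only where $\gamma_i=\infty$, and there $h_i=0$. Averaging over $\mathbf e_S$ gives

$$
\sum_{i\notin S}\mathbf E[(c_{i,S})_+^2\gamma_i]\le K_0\sum_{j\notin S}\mathbf E|\Delta_jL| .
$$

By Jensen's inequality, $\mathbf E[c_{i,S}^2]\le\mathbf E[(\Delta_iL)^2]$. Together with (2), this yields

$$
\sum_{i\notin S}\mathbf E[(c_{i,S})_+^2(1+\gamma_i)]\le K\sum_{j\notin S}\mathbf E[L\,\Delta_jL].
$$

Sum over all $S$ of size $\ell$ and divide by $\binom{n-1}{\ell}$. The right side becomes $K\mu C$. Since $y\mapsto y_+^2$ is convex,

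$$
\sum_i\mathbf E[(\phi_i)_+^2(1+\gamma_i)]\le K\mu C
$$

holds for each level, and therefore also for their average, SHAP. Dropping the entities with $L=0$ and dividing by $\mu$ gives (10). Then (11) follows from (3). ∎

At level $n-1$ we have $\phi_i=\mathrm{COUNTER}(\mathbf e,F_i)$, and this equals the RESP-score whenever it is positive. The left side of (11) is then exactly $C$. So the identity of [3] for the last level extends to every level, as an inequality with a constant factor.

The experiments in [3] limit the size of the contingency that is searched for. Markov's inequality, applied to (10), bounds how often such a search misses a feature that SHAP considers important.

**Corollary 4.2.** *Let $\theta>0$, and let $k\ge0$ be an integer. The probability that a random rejected entity has some feature with SHAP-score at least $\theta$ and no contingency of size at most $k$ is at most $KC/\big(\theta^2(k+2)\big)$.*

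## 5 Tightness

We show first that the left side of (1) can grow linearly with $C$, and that the exponents cannot be improved.

**Proposition 5.1.** *Let $L$ be the majority of $n$ uniform bits, with $n$ odd. Then $C=\Theta(\sqrt n)$, and for fixed $\alpha,\beta>0$,*

$$
\mathbf E\Big[\sum_{i:\ \mathrm{SHAP}(\mathbf e,F_i)>0}\frac{\mathrm{SHAP}(\mathbf e,F_i)^\alpha}{\mathrm{RESP}(\mathbf e,F_i)^\beta}\ \Big|\ L=1\Big]=\Omega\big(n^{1-\alpha/2+\beta/2}\big).
$$

*Proof.* Fix $i$ and let $t=\sum_{j\ne i}e_j-(n-1)/2$. Then $\Delta_iL=(e_i-\frac12)\mathbf 1_{t=0}$. Since $\Pr[t=0]=\Theta(n^{-1/2})$, we get $C=\Theta(\sqrt n)$.

It also follows that $\mathrm{SHAP}(\mathbf e,F_i)=(e_i-\frac12)\psi$, where $\psi\ge0$ does not depend on $e_i$ and $\mathbf E[\psi]=\Pr[t=0]$.

Along any ordering of the features, the contributions are martingale differences, whose second moments sum to $\mathrm{Var}(L)=1/4$. SHAP is the average contribution over all orderings. By Jensen's inequality and symmetry, $\mathbf E[\psi^2]\le1/n$. The Paley–Zygmund inequality then gives $\Pr[\psi\ge\mathbf E[\psi]/2]\ge\delta$, for an absolute constant $\delta>0$.

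Choose $\eta>0$ such that $\Pr[|t|<\eta\sqrt n]\le\delta/2$ for large $n$. Negating all bits preserves $\psi$ and negates $t$. So, with probability at least $\delta/8$, we have $e_i=1$, $t\ge\eta\sqrt n$ and $\psi\ge\mathbf E[\psi]/2$. Such an entity is rejected, its SHAP-score for $F_i$ is $\Omega(n^{-1/2})$, and its RESP-score for $F_i$ is $1/(2+2t)=O(n^{-1/2})$. Summing over $i$ proves the claim. ∎

For $\alpha=2$ and $\beta=1$, both sides of (1) have order $\sqrt n$. The inequality fails if we lower $\alpha$ or raise $\beta$.

**Proposition 5.2.** *For features uniform on an even number $q$ of values, the constant in (1) must be at least $q/512$.*

*Proof.* Take two features with values $1,\dots,q$. Let $L=0$ exactly when $e_1=1$ or both values are at most $q/2$. With probability $1/4$, both values exceed $q/2$. Such an entity is rejected, and $\mathrm{RESP}(\mathbf e,F_1)=1/q$. Its contributions are $c_{1,\emptyset}\ge1/4$ and $c_{1,\{2\}}=1/q$, so $\mathrm{SHAP}(\mathbf e,F_1)\ge1/8$. The left side of (1) is therefore at least $q/256$, while $C\le2$. ∎

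Here a single rare value makes $F_1$ counterfactual. RESP then stops at the empty contingency and never sees the much larger effect available under a contingency of size one. This is why (11) needs the factor $1/p$, although (10) does not.

## 6 Discarding Features

Local scores are often averaged in order to select features. Bhattacharjee et al. [4] study when this is sound for SHAP. For COUNTER on uniform bits, Friedgut's junta theorem [7] allows one to discard the features whose average score is *exponentially* small in the total influence. We show that, for RESP, a threshold of about $1/C$ suffices, up to a logarithm.

Let $\bar r_i$ and $\bar c_i$ be the average RESP- and COUNTER-scores of $F_i$ over rejected entities. Put

$$
\widetilde C=\sum_{j:\ \bar c_j>0}\bar c_j\big(1+\ln(1/\bar c_j)\big).
$$

For nonconstant $L$, we have $C\le\widetilde C\le C(1+\ln(n/C))$, the upper bound by concavity.

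**Theorem 6.1.** *Let $\varepsilon>0$, and let $H$ be a set of features with $\bar r_i\le\varepsilon$ for all $i\in H$. Redrawing all features of $H$ in a random rejected entity reverses the outcome with probability at most $40\,\varepsilon\,\widetilde C/p$.*

*Proof.* Number the features so that $H$ comes last, and let $d_i=\Delta_i\mathbf E_{>i}L$. The probability in question is

$$
\rho=\mathbf E[L(L-\mathbf E_HL)]/\mu=\sum_{i\in H}\mathbf E[d_i^2]/\mu .
$$

We may delete the features on which $L$ does not depend. Let $a_i$ be the distance to the nearest entity with $\Delta_iL\ne0$; for bits, this is the size of the modified critical set of [10]. It does not depend on $e_i$, and $a_i\Delta_iL=0$.

*Step 1: a weighted bound on the distances.* Telescoping gives $a_i-\mathbf E[a_i]=\sum_{j\ne i}v_{ij}$, where now

$$
v_{ij}=\Delta_j\mathbf E_{\{i+1,\dots,j-1\}}a_i\quad(j>i),\qquad v_{ij}=\Delta_j\mathbf E_{>j}a_i\quad(j<i).
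$$

Again $|v_{ij}|\le1$. Since $\mathbf E[La_id_i]=\mathbf E[\Delta_iL\cdot a_id_i]=0$,

$$
\mathbf E[a_i]\,\mathbf E[d_i^2]=-\sum_{j\ne i}\mathbf E[L\,d_iv_{ij}].
$$

For $j>i$, the $j$th expectation equals $\mathbf E[\Delta_jL\cdot d_iv_{ij}]$. For $j<i$, the function $v_{ij}$ depends only on the first $j$ features and satisfies $\mathbf E_jv_{ij}=0$. In that case the expectation equals

$$
\mathbf E\big[(d_i^2-(\mathbf E_jd_i)^2)v_{ij}\big]=\mathbf E\big[\Delta_jL\cdot(d_i+\mathbf E_jd_i)v_{ij}\big].
$$

Therefore $\sum_i\mathbf E[a_i]\mathbf E[d_i^2]=-\sum_j\mathbf E[\Delta_jL\cdot Z_j]$, where

$$
Z_j=\sum_{i<j}v_{ij}d_i+\sum_{i>j}v_{ij}(d_i+\mathbf E_jd_i).
$$

Burkholder's inequality [5] states that, for $t\ge2$, multiplying the differences of a martingale by predictable factors in $[-1,1]$ increases its $L^t$ norm by a factor of at most $t-1$. It applies to the first sum once the features $j,\dots,n$ are fixed. It applies to the second sum as a transform of the martingale of $L+\mathbf E_jL$. Hence $\|Z_j\|_t\le3(t-1)\mu^{1/t}$.

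By (2), $\|\Delta_jL\|_{t/(t-1)}\le(2\mu\bar c_j)^{1-1/t}$. Hölder's inequality, with $t=2+\ln(1/\bar c_j)$ in the $j$th term, gives

$$
\sum_i\mathbf E[a_i]\,\mathbf E[d_i^2]\le17\mu\,\widetilde C. \tag{12}
$$

*Step 2: small RESP forces a large distance.* We claim that

$$
\mathbf E_i[L\cdot\mathrm{RESP}(\cdot,F_i)]\ge\frac p2\cdot\frac{\mathbf E_iL}{1+a_i}.
$$

Fix the features other than $F_i$. At a nearest entity with $\Delta_iL\neq0$, the values of $F_i$ split into a rejected set $V_1$ and an accepted set $V_0$. Both are nonempty, so $\Pr[V_1]\Pr[V_0]\ge p(1-p)\ge p/2$.

The claim is trivial if $\mathbf E_iL=0$. Otherwise either $a_i=0$ or every value of $F_i$ is rejected. In both cases, each $e_i\in V_1$ gives a rejected entity with $\gamma_i=a_i$ and RESP-score at least $\Pr[V_0]/(1+a_i)$. This proves the claim.

By the claim and Jensen's inequality, every $i\in H$ satisfies $1+\mathbf E[a_i\mid L=1]\ge p/(2\varepsilon)$. Moreover, $\mathrm{Cov}(L,a_i)=\sum_{j\ne i}\mathbf E[\Delta_jL\cdot v_{ij}]\le2\mu C$. So

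$$
\frac p{2\varepsilon}\le1+2C+\mathbf E[a_i].
$$

*Step 3: conclusion.* Multiply the last inequality by $\mathbf E[d_i^2]/\mu$ and sum over $H$. We have $\rho\le1$, and also $\rho\le C$ because $\mathbf E[d_i^2]\le\mathbf E[(\Delta_iL)^2]$. With (12), we obtain

$$
\frac{p\rho}{2\varepsilon}\le3C+17\widetilde C\le20\,\widetilde C. \qquad ∎
$$

The dependence on $\varepsilon$ and $C$ is tight up to the logarithm, as the tribes function [2] shows. Let $L$ be a conjunction of $2^m$ disjoint clauses, each the OR of $m$ uniform bits. If a clause of a rejected entity has $k$ ones, each of them has RESP-score $1/(2k)$, and its zeros have score $0$. Hence $\bar r_i=1/(2m)$, while $\bar c_i\le2^{-m}$ and $m/2\le C\le m$. Redrawing all features reverses a rejection with probability above $1/2$. Thus a safe threshold must be $O(1/C)$ for RESP, and exponentially small for COUNTER.

## 7 Discussion

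SHAP and RESP come from different principles, but over a product space a large positive SHAP-score limits the contingency that RESP needs. The limit is set by the total COUNTER-score, which can be estimated by changing one feature at a time.

Averaging over entities cannot be avoided. For a nonconstant classifier, a rejected entity with no counterfactual cause has total COUNTER-score zero, although some SHAP-score is positive. We did not optimize the constants, and they are too large to give numerical guarantees for datasets with a few dozen features.

We do not know whether the factor $\log(1/p)$ in Theorem 4.1 is needed, or whether $\widetilde C$ can be replaced by $C$ in Theorem 6.1. All our proofs use independence, and extending them to correlated features remains open.

## References

[1] M. Arenas, P. Barceló, L. Bertossi, and M. Monet. On the complexity of SHAP-score-based explanations: Tractability via knowledge compilation and non-approximability results. *JMLR*, 24, 2023.

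[2] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

[3] L. Bertossi, J. Li, M. Schleich, D. Suciu, and Z. Vagena. Causality-based explanation of classification outcomes. arXiv:2003.06868, 2020.

[4] R. Bhattacharjee, K. Frohnapfel, and U. von Luxburg. How to safely discard features based on aggregate SHAP values. arXiv:2503.23111, 2025.

[5] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 12(3):647–702, 1984.

[6] H. Chockler and J. Y. Halpern. Responsibility and blame: A structural-model approach. *J. Artif. Intell. Res.*, 22:93–115, 2004.

[7] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1):27–35, 1998.

[8] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

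[9] P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. In *ITCS*, 2016.

[10] H. Harder, S. Jantsch, C. Baier, and C. Dubslaff. A unifying formal approach to importance values in Boolean functions. In *IJCAI*, 2023.

[11] O. Létoffé, X. Huang, and J. Marques-Silva. Towards rigorous explainability by feature attribution. arXiv:2604.15898, 2026.

[12] J. Li, D. Luo, J. Niu, K. Deng, and Y. Ren. FunnelAudit: Responsibility auditing in multi-route recommender systems. arXiv:2609.06964, 2026.

[13] S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NIPS*, 2017.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[15] G. Van den Broeck, A. Lykov, M. Schleich, and D. Suciu. On the tractability of SHAP explanations. *J. Artif. Intell. Res.*, 74, 2022.
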